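# EEVote: Optimal variable selection for any estimating equation that is well posed in low dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many statistical models are fitted by solving estimating equations that are not the gradient of any loss. We show that such equations can be used for high-dimensional variable selection whenever their small submodels are well conditioned. A deterministic procedure, EEVote, attains the minimax sparse rate by making linearly many calls, in the sparsity, to a low-dimensional solver. The equations may be nonlinear, non-monotone and discontinuous. We prove matching lower bounds, and show that EEBoost can fail completely under the same conditions.

**Extended abstract**

Suppose that $s$ of $p$ coefficients are nonzero and that the small subsystems of an estimating equation have condition number at most $\kappa$. EEVote fits $O(\kappa^2s)$ submodels, each with $O(\kappa^2s)$ variables. For broad classes of smooth and discontinuous equations with bounded $\kappa$, this gives a polynomial-time estimator with error $O(\sqrt{s\log p/n})$ once $n\gtrsim s\log p$. A multistage version returns the oracle estimator exactly under a minimum signal condition of the usual order. Among procedures that access the equation through evaluations and submodel fits, neither the size $\kappa^2s$ nor our general error bound can be improved beyond constants without exponentially many queries. Finally, we construct noiseless linear equations, well conditioned and strongly monotone in sparse directions, on which EEBoost selects every irrelevant variable and never selects a relevant one.

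**Keywords:** Variable selection, estimating equations, boosting, oracle property, query complexity

## 1 Introduction

Correlated outcomes, missing data and endogenous covariates are routinely handled by estimating equations. With a few parameters, the main requirement on such an equation is a nonsingular derivative. With more parameters than observations, methods that are both computable and provably accurate ask for much more: a convex loss, linearity, or some form of monotonicity.

Wolfson (2011) asked whether this gap can be closed. His aim was a single selection method for every problem whose low-dimensional versions can be handled by estimating equations, built from existing code. He proposed EEBoost, related its path locally to an $L_1$-penalized path, and left open the conditions under which it performs well.

We show that this aim can be met, and determine the cost up to absolute constants. The necessary change is in how variables are admitted. EEBoost acts on the largest component of the estimating function. Our method divides one vote per round among the leading components and admits a variable when it has collected a whole vote.

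Section 2 describes the algorithm. Section 3 gives its guarantees, their optimality, and counterexamples for greedy selection. Section 4 derives statistical rates and running times. All proofs are in the Supplementary Materials.

### 1.1 Setup and notation

Let $g:\Theta\to\mathbb R^p$ be an estimating function, where $0\in\Theta\subseteq\mathbb R^p$ and dependence on the data is suppressed. Component $g_j$ is the equation paired with coefficient $\beta_j$. For $W\subseteq\{1,\dots,p\}$, let $g_W$ be the corresponding subvector and $\mathbf 1_W$ the indicator vector. Let $\mathbb R^W$ denote the vectors supported in $W$, and put $\Theta_W=\Theta\cap\mathbb R^W$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The target $\beta^*\in\Theta$ has support $S$ of size $s\ge1$.

Fix $0<\mu\le L$, a noise level $\lambda\ge0$ and an *order* $k$. Write $\kappa=L/\mu$. The following conditions express that estimation is possible in low dimensions.

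**[Condition 1]** For every $W\supseteq S$ with $|W|\le k$ and every $\beta\in\Theta_W$,
$$
\mu\|\beta-\beta^*\|-\lambda\sqrt{|W|}\ \le\ \|g_W(\beta)\|\ \le\ L\|\beta-\beta^*\|+\lambda\sqrt{|W|}.
$$

**[Condition 2]** For every $T$ with $|T|\le k$, a solver returns $\operatorname{fit}(T)\in\Theta_T$ with $\|g_T(\operatorname{fit}(T))\|\le\lambda\sqrt{|T|}$.

Typically $\lambda\asymp\sqrt{\log p/n}$. Condition 1 restricts only the length of $g_W$. It says nothing about its direction and does not require continuity.

For a simple example, take $g(\beta)=A(\beta^*-\beta)$, with $A$ block diagonal with blocks $\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$. Condition 1 holds at every order with $\kappa=3$ and $\lambda=0$. Yet the $L_1$-penalized equation with penalty $\xi>0$ has the three solutions $0$ and $\pm\xi(1,-1)$ in each irrelevant block.

### 1.2 Previous work

Penalized estimating equations were developed by Fu (2003), Johnson et al. (2008) and Wang et al. (2012). Their theory shows that a good solution exists, but does not give an algorithm guaranteed to find it. The general theory of Gauss and Nagler (2026) uses a one-sided curvature condition, which amounts to definiteness of the symmetrized derivative.

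Dantzig-type estimators (Belloni et al., 2018; Neykov et al., 2018) and focused GMM (Fan and Liao, 2014) cover very general moment conditions. For linear equations the former are linear programs. For nonlinear equations these methods require nonconvex optimization, and Zhu (2018) uses mixed-integer programming in the quantile case. Convergent algorithms are known for monotone equations (Juditsky and Nemirovski, 2019; Yang et al., 2021) and for nearly linear ones (Blumensath, 2013). To our knowledge, no efficient procedure was known under Conditions 1 and 2, even without noise.

For convex losses, Axiotis and Sviridenko (2021, 2022) obtain solutions with $O(\kappa s)$ variables. Lin et al. (2026) show, under a complexity hypothesis, that this exponent of $\kappa$ cannot be lowered. The method of Axiotis and Sviridenko is the closest antecedent of ours. They remove regularization from coordinates in proportion to squared coefficients, and charge unproductive iterations to the true support. We use a similar charging argument, which also resembles that of Bar-Yehuda and Even (1981) for covering problems. We apply it to the residual equations, so that no objective function has to decrease.

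Least squares boosting is consistent for prediction in high dimensions (Bühlmann, 2006), although it can miss the sparse solution (Vogt, 2018). Greedy selection with refitting succeeds for well-conditioned convex losses in $O(\kappa s\log(2\kappa))$ steps (Zhang, 2011). Section 3.4 shows how differently greedy rules can behave when there is no loss.

## 2 EEVote

We first recall EEBoost. We orient $g$ like a score function and take $\operatorname{sign}(0)=0$.

**Algorithm 1 (EEBoost).** Start at $\beta=0$. Repeatedly choose $j$ maximizing $|g_j(\beta)|$ and add $\epsilon\operatorname{sign}(g_j(\beta))$ to $\beta_j$.

The refitted analogue, which we call *forward selection*, starts at $T=\emptyset$ and repeatedly adds the index $j\notin T$ maximizing $|g_j(\operatorname{fit}(T))|$.

When $g$ is a gradient, choosing an irrelevant variable still reduces the loss. For a general equation it may accomplish nothing. Condition 1 gives a different kind of information. At an inaccurate fit, the omitted relevant variables together carry a fixed share of the leading squared components of $g$, even if none of them is the largest.

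### 2.1 EEVote algorithm

**Algorithm 2 (EEVote).** The inputs are a number of rounds $N$ and an initial set $T_0$, empty unless otherwise stated.

1. Set $w_1=\dots=w_p=0$.
2. For $t=1,\dots,N$:

   (a) Set $T_t=T_0\cup\{j:w_j\ge1\}$ and $\beta^{(t)}=\operatorname{fit}(T_t)$.

   (b) Let $J_t$ consist of the $t$ indices outside $T_t$ with the largest $|g_j(\beta^{(t)})|$, or all of them if fewer remain.

   (c) Unless $g_{J_t}(\beta^{(t)})=0$, add $g_j(\beta^{(t)})^2/\|g_{J_t}(\beta^{(t)})\|^2$ to $w_j$ for each $j\in J_t$.

Ties are broken arbitrarily. At most one vote is cast per round, so $|T_t\setminus T_0|\le t-1$. The path does not depend on knowledge of $s,\mu,L$ or $\lambda$.

As point chooser we use the metric median (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016). Consider closed balls that are centered at one of $\beta^{(1)},\dots,\beta^{(N)}$ and contain more than half of these points, counted with multiplicity. Let $\hat\beta_N$ be the center of a smallest such ball.

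To remove falsely selected variables, we repeat the procedure with decreasing budgets.

**Algorithm 3 (Multistage EEVote).** The inputs are a power of two $N$ and a threshold $b>0$.

1. Set $T=\emptyset$.
2. For $m=N,N/2,\dots,1$, run EEVote for $m$ rounds from $T_0=T$, and replace $T$ by $\{j:|\hat\beta_{m,j}|>b\}$.
3. Return $\operatorname{fit}(T)$.

## 3 Properties of EEVote

### 3.1 Estimation

Put $N^*=\lfloor48\kappa^2s\rfloor+1$.

**Theorem 1.** *Suppose that Conditions 1 and 2 hold at order $2N+s$. Then all but at most $24\kappa^2s$ of the rounds $t\le N$ satisfy*
$$\|\beta^{(t)}-\beta^*\|\le5\lambda\sqrt{2t+s}/\mu .$$
*If $N\ge N^*$, then $\|\hat\beta_N-\beta^*\|\le22\lambda\sqrt N/\mu$. In particular, if the conditions hold at order $100\kappa^2s$, then*
$$\|\hat\beta_{N^*}-\beta^*\|\le150\,\kappa\,\frac{\lambda\sqrt s}{\mu}.\tag{1}$$

The number of fits depends on neither $p$ nor the size of the signal. When $\lambda=0$, recovery is exact.

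Lepski's (1990) method removes the need to know $s$ or $\kappa$. In the setting of the theorem, let $N\ge N^*$ and $\tau\ge22\lambda/\mu$. Choose the least $m$ such that $\|\hat\beta_m-\hat\beta_{m'}\|\le2\tau\sqrt{m'}$ for all $m\le m'\le N$. By Theorem 1, $N^*$ has this property. The chosen estimate therefore has error at most $3\tau\sqrt{N^*}\le21\tau\kappa\sqrt s$.

### 3.2 Variable selection

An *oracle estimator* is a point $\beta^\circ\in\Theta_S$ with $g_S(\beta^\circ)=0$. It is what one would compute if $S$ were known.

**Theorem 2.** *Let $N>48\kappa^2s$ be a power of two. Suppose that:*

- *the solver returns exact roots for models of size at most $3N$;*
- *for all $W\supseteq S$ with $|W|\le3N$ and all $\beta\in\Theta_W$,*
$$\mu\|\beta-\beta^\circ\|\le\|g_W(\beta)-g_W(\beta^\circ)\|\le L\|\beta-\beta^\circ\|;\tag{2}$$
- *$\|g(\beta^\circ)\|_\infty\le\lambda$, $b\ge220\kappa\lambda/\mu$ and $\min_{j\in S}|\beta^\circ_j|\ge2b$.*

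*Then Algorithm 3 selects exactly $S$ and returns $\beta^\circ$, using $2N$ fits.*

The output thus inherits whatever efficiency or robustness the equation has in the true submodel. No irrepresentable condition is needed, and the signal requirement has no factor $\sqrt s$. Multistage results of this kind are known for convex losses (Zhang, 2013; Fan et al., 2018).

### 3.3 Optimality

A general-purpose procedure learns about $g$ through *queries*. We allow two kinds.

- It may name any point $\beta$ and receive $g(\beta)$.
- It may name any set $T$ and receive an exact root of $g_T$ in $\mathbb R^T$. If $|T|\le k$, it also receives all $p$ components of $g$ as functions on $\mathbb R^T$.

The procedure may be adaptive and randomized, with unlimited computation between queries.

**Theorem 3.** *Let $k\ge2s$ and $p\ge16k$ be integers. Put $\mu=1/7$ and $L=9\sqrt{32k/s}$, so that $k\asymp\kappa^2s$. There are functions $g^S:\mathbb R^p\to\mathbb R^p$, indexed by the sets $S$ of size $s$, that vanish at $\beta^*=\mathbf 1_S$ and have the following properties.*

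*(a) For every $|T|\le k$, the map $g^S_T$ is a bijection of $\mathbb R^T$ with*
$$\mu\|\beta-\beta'\|\le\|g^S_T(\beta)-g^S_T(\beta')\|\le L\|\beta-\beta'\|.$$
*In particular, Conditions 1 and 2 hold at order $k$ with $\lambda=0$.*

*(b) If $p=16k$, they also hold at order $p$ with $\lambda=2\sqrt{s/k}$. For this value, $\kappa\lambda\sqrt s/\mu\asymp\sqrt s$.*

*(c) If $S$ is uniformly distributed, the output $\hat\beta$ of any procedure making $Q$ queries satisfies*
$$P\big(\|\hat\beta-\beta^*\|<\sqrt s/4\big)\le(Q+1)(4k/p)^{s/2}\le(Q+1)2^{-s}.$$

Parts (a) and (c) show that the order $\kappa^2s$ in Theorem 1 is necessary. Below a constant multiple of it, even noiseless problems need exponentially many queries. The corresponding order for convex losses is $O(\kappa s)$, so general estimating equations are provably harder.

Parts (b) and (c) show that (1) is optimal up to a constant over the class defined by Conditions 1 and 2, even when they hold at every order.

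Both barriers are computational. Suppose an exhaustive search finds an $s$-sparse $\beta\in\Theta$ with $\|g_W(\beta)\|\le\lambda\sqrt{2s}$ for every $W$ of size at most $2s$ that contains its support. The target is one such point. Condition 1 at order $2s$ then gives $\|\beta-\beta^*\|\le2\lambda\sqrt{2s}/\mu$.

### 3.4 Failure of greedy selection

One might expect greedy rules to work at least for strongly monotone equations. They fail already for $g(\beta)=A(\beta^*-\beta)$, which is the estimating function of a noiseless linear instrumental variable model. Write $P=p-s$ for the number of irrelevant variables.

**Theorem 4.** *(a) There are absolute constants $c,C>0$ with the following property. For every $s\ge C$, infinitely many $P$, and every $0<\epsilon\le cP^{-1/5}$, there are a matrix $A$ and an $s$-sparse $\beta^*$ with $c\le\|\beta^*\|\le C$ such that*
$$\|A\|\le C,\qquad v^\top Av\ge\|v\|^2/40\quad\text{whenever }\|v\|_1\le c\sqrt P\,\|v\|,$$
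*and EEBoost, however ties are broken, never updates a relevant variable. It selects all $P$ irrelevant variables and comes to rest at a point of norm at least $cP^{3/10}$.*

*(b) For every $D\ge1$ and $P<s^D$, there are an $s$-sparse $\beta^*$ and a matrix $A$ with*
$$\|A\|\le3,\qquad v^\top Av\ge\|v\|^2/(6D)\quad\text{for all }v,$$
*such that forward selection admits all $P$ irrelevant variables before any relevant one.*

In (a), no point on the EEBoost path is closer to $\beta^*$ than the origin, so no point chooser can help. On the same equation, EEVote recovers $\beta^*$ exactly with $O(s)$ fits once $P/s$ exceeds an absolute constant. Part (b) shows that refitting is not a remedy: forward selection can need $s^{\Omega(\kappa)}$ variables where EEVote needs $O(\kappa^2s)$.

## 4 Example Applications

Let $X_1,\dots,X_n$ be independent copies of $X$, and consider
$$g(\beta)=\frac1n\sum_{i=1}^nV_i^\top r(X_i,Z_i\beta),\qquad\bar g=Eg,\qquad\bar g(\beta^*)=0.$$
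Here $Z$ and $V$ are $q\times p$ matrices of covariates and instruments, and $r$ takes values in $\mathbb R^q$. Let $\Theta$ be the closed ball of radius $R$ about zero, and set $k=800\kappa^2s$. Assume that $\|Zu\|$ and $\|Vu\|$ have sub-Gaussian norm at most $K$ for all $k$-sparse unit vectors $u$. Our identification condition concerns only the population equation.

**[Condition 3]** For all $|W|\le k$ and $\beta,\beta'\in\Theta_W$,
$$\mu\|\beta-\beta'\|\le\|\bar g_W(\beta)-\bar g_W(\beta')\|\le L\|\beta-\beta'\|.$$
For some $G>0$ and all such $W$, we also have $\|\bar g_W(0)\|\le G$, and $\|\bar g_W(\beta)\|\ge2G$ when $\beta\in\Theta_W$ has norm $R$.

A sufficient condition is that $\partial\bar g_W/\partial\beta_W$ have singular values in $[\mu,L]$ throughout $\mathbb R^W$. Indeed, Hadamard's theorem states that a $C^1$ map of $\mathbb R^m$ whose derivative has uniformly bounded inverse is a diffeomorphism (Ortega and Rheinboldt, 1970, Section 5.3). The inverse of $\bar g_W$ is then $1/\mu$-Lipschitz, and one can take $G\ge\max_W\|\bar g_W(0)\|$ and $R=3G/\mu$.

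### 4.1 Smooth equations

In the *smooth case*, $\|r(X,0)\|$ has sub-Gaussian norm at most $K$, and the first two derivatives of $r(X,\cdot)$ are bounded by $K$. This covers generalized estimating equations for binary outcomes with a logit link, provided the weight matrix and its first two derivatives are bounded. It also covers their inverse probability weighted versions with known, bounded weights.

For a non-monotone example, let $Y=\phi(Z\beta^*)+\varepsilon$ and $r=Y-\phi(Z\beta)$, where $E(V\varepsilon)=0$ and $0<a_1\le\phi'\le a_2$. Suppose $Z$ has independent standardized coordinates and $E(V^\top\mid Z)=\Gamma Z^\top$. For $\beta\in\mathbb R^W$, independence gives
$$\partial\bar g_W/\partial\beta_W=-\Gamma_{WW}\,E\{\phi'(Z\beta)Z_W^\top Z_W\}.$$
The expectation has eigenvalues in $[a_1,a_2]$. Condition 3 therefore holds whenever the small principal blocks of $\Gamma$ have singular values bounded above and away from zero, however asymmetric or indefinite they are.

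### 4.2 Discontinuous equations

In the *quantile case*, $q=1$ and $r(X,\eta)=\tau_0-1\{Y\le\eta\}$ for some $\tau_0\in(0,1)$. The conditional density of $Y$ given $(V,Z)$ is bounded by $K$ and is $K$-Lipschitz. This is instrumental variable quantile regression, with every covariate allowed to be endogenous.

**Theorem 5.** *Assume Condition 3 in either case. There is a constant $C$, depending only on $K,R,G,\mu,L$, such that if $Cs\log p\le n\le p$, the following hold with probability at least $1-C/p$.*

*(a) EEVote, with each submodel fitted by $O(\log n)$ damped Newton steps from zero, satisfies*
$$\|\hat\beta_{N^*}-\beta^*\|\le C\sqrt{s\log p/n}.$$

*(b) In the smooth case, suppose also that $s^2\log p\le n$ and $\min_{j\in S}|\beta_j^*|\ge C\sqrt{\log p/n}$. Then Algorithm 3, with exact fits and suitable $N\asymp s$ and $b\asymp\sqrt{\log p/n}$, returns the oracle estimator.*

Part (a) uses $O(s\log n)$ evaluations of $g$ and linear solves of dimension $O(s)$, so it runs in polynomial time. It needs no preliminary estimate. Its rate is minimax whenever $\log(p/s)\asymp\log p$, because the smooth case includes Gaussian linear regression, where the minimax rate is $\sqrt{s\log(p/s)/n}$ (Raskutti et al., 2011).

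## 5 Discussion

An estimating equation that is well posed on models of size $O(\kappa^2s)$ supports efficient high-dimensional variable selection, and this size cannot be reduced. The reduction needs only a low-dimensional solver and evaluations of the equation.

The results have limits. Each coefficient must be paired with an equation. Conditioning is required throughout each $\Theta_W$, and not only at the target. Theorem 3 concerns general-purpose procedures, so a method that exploits the formula of a particular model could do better. The constants are not optimized, and we have not studied performance by simulation.

Theorem 4 is a worst-case result for strongly asymmetric derivatives, and is compatible with the good behavior of EEBoost in Wolfson's experiments. How much asymmetry EEBoost can tolerate remains open.

## Supplementary Materials

Auxiliary notation is local to each proof.

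### S.1 Proof of Theorem 1

**Lemma 1.** *Run EEVote from a set $T_0$ with $|S\setminus T_0|\le d$. Fix a vector $z$ and put $r_t=\|\beta^{(t)}-z\|$. Suppose that in every round, with $g$ evaluated at $\beta^{(t)}$,*
$$\|g_{T_t}\|\le\delta_t,\qquad\|g_{S\cup T_t}\|\ge\mu r_t-\delta_t,\qquad\|g_{J_t}\|\le Lr_t+\delta_t.$$
*Then $\mu r_t>5\delta_t$ in at most $24\kappa^2d$ rounds. If $N>48\kappa^2d$, then $\|\hat\beta_N-z\|\le15\max_t\delta_t/\mu$.*

*Proof.* Call a round *bad* if $\mu r_t>5\delta_t$. In a bad round,
$$\|g_{S\setminus T_t}\|\ge\mu r_t-2\delta_t>\tfrac35\mu r_t>0,\qquad\|g_{J_t}\|\le\tfrac65Lr_t.$$
The first inequality implies $g_{J_t}\ne0$, so a vote is cast. Together they give $\|g_{S\setminus T_t}\|^2\ge\|g_{J_t}\|^2/(4\kappa^2)$.

Every $j\notin T_t\cup J_t$ has $g_j^2\le\|g_{J_t}\|^2/t$. The share of the vote received by $S\setminus T_0$ is therefore
$$\frac{\|g_{S\cap J_t}\|^2}{\|g_{J_t}\|^2}\ge\frac1{4\kappa^2}-\frac dt,$$
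which is at least $1/(8\kappa^2)$ when $t\ge8\kappa^2d$.

A variable receives votes only while its tally is below one, and receives at most one per round. Hence $S\setminus T_0$ receives at most $2d$ votes in total. There are thus at most $16\kappa^2d$ bad rounds with $t\ge8\kappa^2d$, and at most $8\kappa^2d$ earlier rounds.

If $N>48\kappa^2d$, more than half the points lie within $\rho=5\max_t\delta_t/\mu$ of $z$. A ball of radius $2\rho$ about any of them contains them all. The ball defining $\hat\beta_N$ therefore has radius at most $2\rho$. It contains one of these points, because two majorities intersect. So $\|\hat\beta_N-z\|\le3\rho$. ∎

To prove Theorem 1, apply Condition 1 to the sets $S\cup T_t$ and $S\cup T_t\cup J_t$, both of size at most $2t+s$. With Condition 2, this gives the hypotheses of Lemma 1 for $z=\beta^*$, $d=s$ and $\delta_t=\lambda\sqrt{2t+s}$.

If $N\ge N^*$, then $s<N/48$, so $15\sqrt{2N+s}\le22\sqrt N$. Finally, $N^*\le49\kappa^2s$ gives $2N^*+s\le100\kappa^2s$, which proves (1). ∎

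### S.2 Proof of Theorem 2

We show that the stage with $m$ rounds begins with
$$d:=|T\mathbin\triangle S|<m/(48\kappa^2).\tag{3}$$
This holds in the first stage.

Given (3), each set $W=S\cup T_t\cup J_t$ has $|W\setminus S|\le d+2m$, and hence $|W|\le3N$. Since $g_S(\beta^\circ)=0$, we have $\|g_W(\beta^\circ)\|\le\lambda\sqrt{d+2m}$. By (2), Lemma 1 applies with $z=\beta^\circ$ and $\delta_t=\lambda\sqrt{d+2m}$. It gives $\|\hat\beta_m-\beta^\circ\|\le22\lambda\sqrt m/\mu$.

Every index misclassified by thresholding has error at least $b$. The new set $T'$ therefore satisfies
$$|T'\mathbin\triangle S|\le\frac{484\lambda^2m}{\mu^2b^2}\le\frac m{100\kappa^2}<\frac{m/2}{48\kappa^2}.$$
This is (3) for the next stage. After the last stage it forces $T=S$. Taking $W=S$ in (2) then gives $\operatorname{fit}(S)=\beta^\circ$. ∎

### S.3 Proof of Theorem 3

Put $a=\sqrt{32k/s}\ge8$, so that $L=9a$. We hide $S$ inside the function $g^0(\beta)=\mathbf 1-a\beta$.

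**A radial map.** Define $\rho:[0,\pi]\to[1,a]$ as follows.

- On $[0,\pi/8]$, $1/\rho$ is linear from $1$ to $a^{-1/2}$.
- On $[\pi/8,\pi/4]$, $\rho$ is linear from $a^{1/2}$ to $a$.
- On $[\pi/4,\pi]$, $\rho=a$.

Since $|\rho'|=\rho^2|(1/\rho)'|$, on every piece $|\rho'|\le8a/\pi$ and $|(1/\rho)'|\le8/\pi$.

For nonzero $x\in\mathbb R^S$, let $\theta(x)$ be its angle with $\mathbf 1_S$. Set $\Phi(x)=\rho(\theta(x))x$ and $\Phi(0)=0$. The inverse map is $y\mapsto y/\rho(\theta(y))$. The local Lipschitz constant of $\theta$ at $x$ is at most $1/\|x\|$, so
$$\operatorname{Lip}(\Phi)\le a+8a/\pi\le4a,\qquad\operatorname{Lip}(\Phi^{-1})\le1+8/\pi\le4.$$
Both maps preserve every coordinate subspace.

**The equations.** Let $h(x)=(1-\sqrt{2/s}\,\|x-\mathbf 1_S\|)_+$, and define
$$\tilde g_S(\beta)=\mathbf 1_S-\Phi(\beta_S),\qquad\tilde g_j(\beta)=1-h(\beta_S)-a\beta_j\quad(j\notin S).$$
Then $\tilde g(\mathbf 1_S)=0$. If $\beta_S$ has at most $s/2$ nonzero entries, then $h(\beta_S)=0$, and either $\beta_S=0$ or $\theta(\beta_S)\ge\pi/4$. Consequently
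$$|\operatorname{supp}(\beta)\cap S|\le s/2\quad\Longrightarrow\quad\tilde g(\beta)=g^0(\beta).\tag{4}$$

Set $g^S(\beta)=\tilde g(\beta)$ if $\beta$ is $k$-sparse or $\|\beta-\mathbf 1_S\|<\sqrt s/4$. Otherwise set $g^S(\beta)=g^0(\beta)$. For $|T|>k$, the point $\mathbf 1_T/a$ falls in the second case and is a root of $g_T^S$. We let the solver return it.

**Part (a).** Let $|T|\le16k$, and split $\beta\in\mathbb R^T$ into $x=\beta_{T\cap S}$ and $y=\beta_{T\setminus S}$. The map $x\mapsto h(x)\mathbf 1_{T\setminus S}$ is $a$-Lipschitz. Hence $\tilde g_T$ is $6a$-Lipschitz. It is a bijection, since one can solve first for $x$ and then for $y$. Writing $\Delta$ for differences between two points,
$$\|\Delta x\|\le4\|\Delta\tilde g_T\|,\qquad\|\Delta y\|\le\|\Delta x\|+\|\Delta\tilde g_T\|/a\le5\|\Delta\tilde g_T\|.$$
Thus $\|\Delta\beta\|\le7\|\Delta\tilde g_T\|$. For $|T|\le k$ we have $g^S=\tilde g$ on $\mathbb R^T$, which proves (a).

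**Part (b).** Let $p=16k$. The preceding bounds give Condition 1 at every point where $g^S=\tilde g$. At any other $\beta\in\mathbb R^W$, we have $|W|>k$ and $r:=\|\beta-\mathbf 1_S\|\ge\sqrt s/4$. Since $\|\mathbf 1_W\|\le a\sqrt s$,
$$\|g_W^0(\beta)\|\le2a\sqrt s+ar\le9ar,$$
$$\|g^0_W(\beta)\|\ge\|g^0_W(\beta)\|/a\ge r-2\sqrt s\ge\mu r-\lambda\sqrt{|W|}.$$

**Part (c).** For a fixed set $U$ of size at most $k$, a union bound gives
$$P(|U\cap S|>s/2)\le2^s(k/p)^{s/2}.\tag{5}$$
If $\|\beta-\mathbf 1_S\|<\sqrt s/4$, then $U(\beta)=\{j:\beta_j>1/2\}$ differs from $S$ in fewer than $s/4$ places. In that case $|U(\beta)|\le k$ and $|U(\beta)\cap S|>s/2$.

Fix the procedure's random seed and run it against $g^0$. Its queries and output are then independent of $S$. Form a list consisting of

- each queried set,
- the support of each queried $k$-sparse point,
- $U(\beta)$ for each other queried point and for the output.

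Discard sets larger than $k$. At most $Q+1$ sets remain.

Suppose none of them meets $S$ in more than $s/2$ places. By (4) and induction on the queries, the run against $g^S$ is identical to the run against $g^0$. Its output has error at least $\sqrt s/4$. Apply (5) and average over the seed. ∎

### S.4 Proof of Theorem 4(a)

We make EEBoost pass through a sequence of growing blocks of irrelevant variables.

**Step 1: a profile.** Let $q=19/20$ and $M=25/19$. Define
$$(h_{-3},\dots,h_2)=\Big(-\tfrac{25}{27},\,-\tfrac{25}{27},\,1,\,1,\,-\tfrac{68}{135}q,\,-\tfrac{64}{135}q^2\Big),$$
with all other $h_l$ zero. The nonzero values of $e_l=h_l-qh_{l-1}$ are
$$(e_{-3},\dots,e_3)=\Big(-\tfrac{25}{27},\,-\tfrac5{108},\,\tfrac{203}{108},\,\tfrac1{20},\,-\tfrac{203}{135}q,\,\tfrac4{135}q^2,\,\tfrac{64}{135}q^3\Big).$$
Using $qM=5/4$, direct substitution gives
$$M^{l/2}e_l=-M^{-l/2}e_{-l}\quad(l\ne0),\qquad\sum_{j=0}^2(qM)^jh_j=-\frac4{15}.\tag{6}$$

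**Step 2: the equation.** Fix a large absolute constant $m$ and any integer $J\ge3$. Partition the irrelevant variables into blocks $B_0,\dots,B_J$ of sizes $m_i=\lceil mM^i\rceil$. Then $P\asymp m_J$.

Set $c_i=\epsilon\lceil q^i/\epsilon\rceil$. Since $q^5M>1$, we have $q^J\ge P^{-1/5}$. The assumption on $\epsilon$ therefore gives $1\le c_i/q^i\le1+c$.

For $0\le i,j\le J$, let $\gamma_{i,j}=q^ih_{j-i}$, except that $\gamma_{i,i-1}=q^i-\eta$. The small number $\eta>0$ is chosen last. Let $\gamma_{J+1,j}=0$. We will show that $\gamma_{i,j}$ is the value of $g$ on $B_j$ when stage $i$ begins.

For $x\in B_j$ and $y\in B_i$, define
$$(A_0)_{xy}=\frac{1\{x=y\}}{20}+\frac1{m_i}\left(\frac{\gamma_{i,j}-\gamma_{i+1,j}}{c_i}-\frac{1\{i=j\}}{20}\right).$$
Put
$$f=\sum_{j=0}^2h_j\mathbf 1_{B_j},\qquad u=\mathbf 1_S/\sqrt s,\qquad\varrho^2=-20\sum_{j=0}^2m_jc_jh_j.$$
By (6), $\varrho^2/m$ is close to $16/3$ when $m$ is large and $c$ is small. Take $\varrho>0$ and define
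$$A=\begin{pmatrix}I/20&-uf^\top/\varrho\\ fu^\top/\varrho&A_0\end{pmatrix},\qquad\beta^*=\varrho u.$$
Whenever $\beta_S=0$,
$$g_S(\beta)=\Big(\frac\varrho{20}+\frac{f^\top\beta}\varrho\Big)u,\qquad g_{S^c}(\beta)=f-A_0\beta.\tag{7}$$

**Step 3: conditioning.** On vectors summing to zero within each block, $A_0$ acts as multiplication by $1/20$. It also preserves the span of the vectors $u_i=\mathbf 1_{B_i}/\sqrt{m_i}$, with
$$u_j^\top A_0u_i=\frac{\gamma_{i,j}-\gamma_{i+1,j}}{c_i}\sqrt{m_j/m_i}.$$
These entries are bounded and vanish for $|j-i|>3$. For $i<J$, each is within $1/700$ of $M^{(j-i)/2}e_{j-i}$, provided $m$ is large and $c,\eta$ are small. By (6),
$$A=I/20+H+E+wu_J^\top,$$
where $H$ is skew-symmetric, $\|H\|$ and $\|w\|$ are bounded by an absolute constant $C'$, and $\|E\|\le1/100$. Hence $\|A\|\le C$ and
$$v^\top Av\ge\|v\|^2/25-C'\|v\|\,\|v\|_1/\sqrt{m_J}.$$
This gives the stated lower bound for small $c$.

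**Step 4: the path.** We claim that stage $i$ raises every coefficient in $B_i$ from $0$ to $c_i$ and changes nothing else.

Suppose that earlier stages are complete and that all coefficients in later blocks and in $S$ are zero. Suppose also that the coefficients in $B_i$ are multiples of $\epsilon$ in $[0,c_i]$, with mean $\theta c_i$ for some $\theta<1$. Put $\ell_j=(1-\theta)\gamma_{i,j}+\theta\gamma_{i+1,j}$. Telescoping in (7) gives
$$g_x=\ell_j\quad(x\in B_j,\ j\ne i),\qquad g_x=\ell_i+\frac{\theta c_i-\beta_x}{20}\quad(x\in B_i).$$

*The current block.* On $B_i$ we have $g_x\ge(1-\theta)(q^i-c_i/20)>0$. The largest component is at least $\ell_i$. It occurs at a smallest coefficient, which is below $c_i$.

*Other irrelevant blocks.* We show that $|\ell_j|<\ell_i$ for $j\ne i$. First let $j\ne i-1$. At $\eta=0$ we have $|\gamma_{i,j}|<\gamma_{i,i}$ and $|\gamma_{i+1,j}|\le\gamma_{i+1,i}$, which gives the strict inequality. Only finitely many triples $(i,j,\theta)$ occur, so it persists for small $\eta>0$. For $j=i-1$, the same two comparisons hold directly for small $\eta>0$.

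*Relevant variables.* In stages $0,1,2$ we have $\ell_i>1/2$, while (7) bounds $\|g_S\|_\infty$ by an absolute constant over $\sqrt s$. This is below $1/2$ for $s\ge C$. In all later stages $f^\top\beta=-\varrho^2/20$, so $g_S=0$.

The next update therefore adds $\epsilon$ to a smallest coefficient in $B_i$. This proves the claim by induction. After stage $J$ we have $g=0$, and the algorithm stays at a point of norm at least $q^J\sqrt{m_J}\ge cP^{3/10}$. ∎

### S.5 Proof of Theorem 4(b)

Let $a=\frac12-\frac1{4D}$ and $\nu=\cos(\pi a)\ge1/(2D)$. Label the irrelevant variables $1,\dots,P$, and define the Cauchy matrix
$$B_{jl}=\frac{\sin\pi a}{\pi(l-j+a)}=\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm ia\omega}e^{\mathrm i(l-j)(\omega+\pi)}\,d\omega.$$
Parseval's identity gives $\|B\|\le1$ and $v^\top Bv\ge\nu\|v\|^2$. Let $f_j=1/j$, so that $\|f\|<1.3$. Set
$$\beta^*=u=\mathbf 1_S/\sqrt s,\qquad A=\begin{pmatrix}\nu I&0\\ \nu fu^\top&B\end{pmatrix}.$$
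Then $\|A\|\le3$ and $v^\top Av\ge0.35\nu\|v\|^2\ge\|v\|^2/(6D)$.

Suppose the current model is $\{1,\dots,t\}$ with $0\le t<P$. Consider
$$F(x)=\frac1x\prod_{l=1}^t\frac{(l+a)(x-l)}{l(x-l-a)}.$$
This function vanishes at infinity. Its poles are simple and lie at $0$ and at the points $l+a$, with residue one at $0$. Partial fractions give $F(j)=f_j-\sum_{l\le t}B_{jl}z_l$ for some $z$.

Since $F(1)=\dots=F(t)=0$, the unique fit is $\nu z$, and $g_j=\nu F(j)$ for irrelevant $j$. Every relevant component equals $\nu/\sqrt s$.

On $[t+1,\infty)$, $F$ is positive and strictly decreasing. Moreover,
$$F(t+1)=\frac1{t+1}\prod_{l=1}^t\frac{l+a}{l-a}\ge\frac{\exp(2a\sum_{l\le t}1/l)}{t+1}\ge(t+1)^{-1/(2D)}>s^{-1/2}.$$
The next variable admitted is therefore $t+1$. ∎

### S.6 Proof of Theorem 5

Constants may change from line to line. Write $A_W=\partial\bar g_W/\partial\beta_W$. In both cases $A_W$ is Lipschitz in spectral norm with a constant $M\le C$. This follows from the bound on the second derivative of $r$, or the Lipschitz density, together with $E\|Vu\|\|Zv\|\|Zw\|\le C$ for unit $u,v,w\in\mathbb R^W$. By Condition 3, the singular values of $A_W$ are at least $\mu$.

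In the smooth case, let $\hat A_W$ be the sample derivative. In the quantile case, let it be the $W\times W$ block of
$$-\frac1{2nh}\sum_iV_i^\top Z_i\,1\{|Y_i-Z_i\beta|\le h\}.$$
This estimate has bias at most $Ch$. Fix a constant $h$ for which the bias is at most $\mu/8$.

**Step 1: uniform bounds.** With probability at least $1-1/p$, for all $|W|\le k$ and $\beta\in\Theta_W$,
$$\|g_W-\bar g_W\|+\|\hat A_W-E\hat A_W\|\le\lambda_0\sqrt{|W|},\qquad\lambda_0=C\sqrt{\log p/n}.\tag{8}$$

To prove this, fix $W$ of size $m$ and unit vectors $u,v\in\mathbb R^W$. Let $f(X,\beta)$ be one observation's contribution to $u^\top g_W$ or to $u^\top\hat A_Wv$. Cover $\Theta_W$ by at most $(1+2Rp^2)^m$ balls of radius $p^{-2}$ with centers in $\Theta_W$.

On one ball, $Z\beta$ varies by at most $2p^{-2}\sum_{j\in W}\|Z_{\cdot j}\|$, which has sub-Gaussian norm at most $2K/p$. Let $f^+$ and $f^-$ be the supremum and infimum of $f$ on that ball. Each is bounded in absolute value by a product of two sub-Gaussian variables, so has sub-exponential norm at most $C$. Also $E(f^+-f^-)\le C/p$. This follows from the derivative bounds in the smooth case, and from the density bound, conditionally on $(V,Z)$, in the quantile case.

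By Bernstein's inequality (Vershynin, 2018, Section 2.8), an average of $n$ independent variables with bounded sub-exponential norm deviates from its mean by more than $x$ with probability at most $2\exp\{-cn\min(x^2,x)\}$. Apply this to $f^\pm$ with $x=C\sqrt{m\log p/n}$, using $m\log p\le n$. There are at most $p^{C'm}$ choices of $W$, of a ball, and of $u,v$ in $1/4$-nets of the sphere. A union bound over these choices and over $m$ proves (8).

When $n/(s\log p)$ is large enough, (8) also gives $\|\hat A_W-A_W\|\le\mu/4$ and $3\lambda_0\sqrt k\le G$.

**Step 2: the solver.** Fix a nonempty $T$ with $|T|\le k$. Put $\delta=\lambda_0\sqrt{|T|}$ and $\alpha=\min\{1,\mu^2/(8MG)\}$. Starting at zero, iterate
$$\beta\leftarrow\beta-\alpha v,\qquad v=\hat A_T(\beta)^{-1}g_T(\beta).$$
Suppose $e=\|\bar g_T(\beta)\|\le G$. Then $\|v\|\le4(e+\delta)/(3\mu)$. For $0\le x\le\alpha$, as long as $\beta-xv$ remains in $\Theta_T$, Taylor's formula gives
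$$
\|\bar g_T(\beta-xv)\|\le(1-x)e+x\delta+\frac x3(e+\delta)+\frac{8Mx^2}{9\mu^2}(e+\delta)^2\le\Big(1-\frac x2\Big)e+\frac32x\delta\le G.
$$
Since $\|\bar g_T\|\ge2G$ on the boundary, the step cannot reach it. The iterates therefore stay in $\Theta_T$, and after $l$ steps $e\le3\delta+(1-\alpha/2)^lG$. After $O(\log n)$ steps, $\|g_T\|\le5\delta$.

Conditions 1 and 2 now hold with $\lambda=5\lambda_0$. Theorem 1 proves (a).

**Step 3: exact selection.** In the smooth case, $g_W-\bar g_W$ is $\mu/4$-Lipschitz on the convex set $\Theta_W$. Thus $g_W$ is bi-Lipschitz with constants $3\mu/4$ and $5L/4$, whose ratio is $\kappa'=5\kappa/3$.

The function $\|g_W\|$ is at most $4G/3$ at zero and at least $5G/3$ on the boundary. Its minimum is therefore interior. It is a root, because the derivative is invertible. So exact fits and $\beta^\circ$ exist, and (2) holds with these constants. The least power of two $N>48\kappa'^2s$ satisfies $3N\le k$.

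Let $\Delta=\beta^\circ-\beta^*$, and let $A^*$ be the derivative of $\bar g$ at $\beta^*$. By (2) and (8), $\|\Delta\|\le C\sqrt{s\log p/n}$. Expand $g_{S\cup\{j\}}$ about $\beta^*$, using (8) and the Lipschitz bound on $A_W$. Uniformly in $j\notin S$,
$$\Delta_S=-(A^*_{SS})^{-1}g_S(\beta^*)+O(s\log p/n),$$
$$g_j(\beta^\circ)=g_j(\beta^*)-A^*_{jS}(A^*_{SS})^{-1}g_S(\beta^*)+O(s\log p/n),$$
with remainders measured in Euclidean norm.

The leading terms are $p$ fixed linear functionals of $g(\beta^*)$. Each has an $(s+1)$-sparse coefficient vector of bounded norm. By Bernstein's inequality, all are $O(\sqrt{\log p/n})$ with probability at least $1-1/p$. The remainders are of at most this order because $s^2\log p\le n$.

Hence $\|g(\beta^\circ)\|_\infty$ and $\|\Delta\|_\infty$ are both at most $C_1\sqrt{\log p/n}$ for some constant $C_1$. Take
$$b=\frac{220\kappa'C_1}{3\mu/4}\sqrt{\log p/n}.$$
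The signal condition, with $C$ large enough, gives $\min_{j\in S}|\beta^\circ_j|\ge2b$. Theorem 2 proves (b). ∎
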